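\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bp{\bm{p}}
\def\bq{\bm{q}}
\def\bv{\bm{v}}
\def\bu{\bm{u}}
\def\bb{\bm{b}}

\title{Complexity of Quantized Convex Hulls in Hyperbolic Spaces\\ via Four Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic spaces are a natural home for hierarchical data, and convex hulls are a compact way to summarize such data when it cannot be shared. In the federated classifier of Prakash, Sima, Pan, Chien and Milenkovic, the size of a quantized convex hull measures both communication and privacy leakage. Their main theorem bounds the expected number of extreme points of $N$ uniform points in a hyperbolic disc, rounded to a polar grid of resolution $\epsilon$. We give a short, self-contained proof. First, we show that any displacement of the points by $O(\epsilon)$ leaves $O(N\epsilon+N^{1/3})$ extreme points on average, using four rectangles around each point and one union bound. Second, we observe that the grid lies on $O(1/\epsilon)$ rays, each carrying at most two extreme points. The smaller of these two bounds gives all three regimes of the theorem. We also prove a matching lower bound.
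\end{abstract}

\section{Introduction}
Tree-like data, such as single-cell expression profiles, is often embedded in the Poincar\'e disc before it is classified. When the data is divided among institutions that may not pool it, each of them has to send a summary. In the federated learning (FL) scheme of \citet{prakash}, the summary of a class is its convex hull, with the extreme points rounded to a grid. Every extreme point costs bits and reveals something about a record, so one wants to know how many there are.

The main theorem of that work \citep[Theorem 5.2]{prakash} concerns $N$ uniform points quantized at a resolution of order $N^{-c}$. It bounds the expected number of extreme points by $O(N^c)$ for $c<\frac12$, by $O(N^{1-c})$ for $\frac12\le c\le\frac23$, and by $O(N^{1/3})$ for $c>\frac23$. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We derive the whole theorem from one elementary lemma. The proof, in Appendix~\ref{app:upper}, assumes no result on random convex hulls.
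\item We obtain a single bound valid for all $N$ and $\epsilon$, and show that it is tight up to constants.
\item As a by-product, we give a short proof of the other theorem of \citet{prakash}, the correctness of their Poincar\'e Graham scan.
\end{itemize}

\section{Related Works}
\textbf{Random Convex Hulls.} The order $N^{1/3}$ for a Euclidean disc is due to \citet{renyi}. \citet{harpeled} gave an elementary proof of the upper bound, which tiles the disc, estimates the area of the hull, and passes from area to vertices by the argument of \citet{efron}. \citet{devillers} gave short proofs for balls that lose polylogarithmic factors. Hulls of points perturbed by independent noise were studied by \citet{damerow}, \citet{witness} and \citet{calka}. Rounding errors are functions of the data, so they fall outside those noise models.

\textbf{Convex Hulls in Hyperbolic Spaces.} It is standard to straighten geodesics by passing to the Klein model. \citet{nielsen} do so for Voronoi diagrams. \citet[Corollary 3.3]{besau} do so to obtain exact asymptotics for the expected number of vertices of an unquantized hyperbolic random polytope.

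For quantized points, the only earlier proof we know is that of \citet[Appendices D and E]{prakash}, which adapts Har-Peled's method. It uses a different equal-area tiling in each regime. For $c\ge\frac12$, it locates the outermost occupied tile in each sector, expands the distance from the origin to a geodesic, treats separately the event that the hull misses the origin, and applies a quantized form of Efron's inequality. The proof below needs none of these steps.

\textbf{Empty-Quadrant Arguments.} A point with a neighbor in each of its four quadrants is not extreme. This observation is classical: it underlies the comparison of hull vertices with maxima \citep{bentley}, and see also \citet{dwyer} and \citet{damerow}. \citet[Lemma 3.10]{harpeled} uses a variant with eight sectors. The shape of our rectangles, $t\times\sqrt t$ at depth $t$, is the familiar shape of caps and Macbeath regions \citep{barany}. We claim no novelty for these ideas or for the unquantized bound. What we add is a gap between the rectangles and the quadrant boundaries, which lets the same argument absorb the rounding.

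\section{Convexity in Hyperbolic Spaces}
Fix $k>0$ and $0<R<s=1/\sqrt k$. Implied constants depend only on $k$ and $R$ unless stated otherwise. The Poincar\'e disc of curvature $-k$ is $\mathbb B_k^2=\{\bx\in\mathbb R^2:\|\bx\|<s\}$, with distance $d_k$. A point $\bx$ has polar angle $\phi$ and hyperbolic radius $h=2s\tanh^{-1}(\|\bx\|/s)$, and in these coordinates the metric is
\begin{equation}\label{eq:metric}
dh^2+s^2\sinh^2(h/s)\,d\phi^2 .
\end{equation}
The data lies in $C=\{\|\bx\|\le R\}$, whose hyperbolic radius we denote by $R_H$. ``Uniform'' refers to hyperbolic area.

Put $\rho=\tanh(R_H/s)$. The Klein map, scaled to send $C$ onto the closed unit disc, is
\[
\kappa(\bx)=\frac{2s\,\bx}{\rho\,(s^2+\|\bx\|^2)}=r\,(\cos\phi,\sin\phi),\qquad r=\frac{\tanh(h/s)}{\rho}.
\]
It is a diffeomorphism of $\mathbb B_k^2$ onto an open disc, with three standard properties.
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
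\item \emph{Geodesics become straight, so hyperbolic hulls and extreme points become Euclidean ones.} Indeed, a diameter or a circle orthogonal to the boundary has an equation $\langle\bm w,\bx\rangle=\gamma(s^2+\|\bx\|^2)$, which says that $\langle\bm w,\kappa(\bx)\rangle$ is constant.
\item \emph{We have $\|\kappa(\bx)-\kappa(\bx')\|\le d_k(\bx,\bx')/(s\rho)$.} To see this, compare $dr^2+r^2d\phi^2$ with (\ref{eq:metric}), using $dr/dh\le1/(s\rho)$ and $r\le\sinh(h/s)/\rho$.
\item \emph{The image of a uniform point of $C$ has a density between two positive constants on the unit disc.} Indeed, the hyperbolic area element is $s^2\rho^2\cosh^3(h/s)\,r\,dr\,d\phi$, and $0\le h\le R_H$.
\end{enumerate}

\section{Quantized Convex Hulls: Problem Formulation and Solution}
Both definitions below are those of \citet{prakash}, with the numbers of bins rounded up to integers.

\begin{definition}\textbf{(Minimal convex hull)}
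For a finite set $\mathcal D$, let $CH(\mathcal D)$ be the set of extreme points of its convex hull. Convexity is hyperbolic in $\mathbb B_k^2$ and Euclidean after applying $\kappa$.
\end{definition}

\begin{definition}\textbf{(Poincar\'e quantization)}
Given $0<\epsilon\le1$, divide the ranges $[0,2\pi)$ of $\phi$ and $[0,R_H]$ of $h$ into
\[
N_\Theta=\left\lceil\frac{4\pi s\sinh(R_H/s)}{\epsilon}\right\rceil
\qquad\text{and}\qquad
N_{R_H}=\left\lceil\frac{2R_H}{\epsilon}\right\rceil
\]
equal intervals, respectively. A bin is a product of two such intervals. The quantized value $\hat\bx$ of $\bx\in C$ is the center of its bin, obtained by moving each coordinate to the midpoint of its interval.
\end{definition}

The problem is to estimate the mean of
\[
V=|CH(\{\hat\bx_1,\ldots,\hat\bx_N\})|,
\]
where $\bx_1,\ldots,\bx_N$ are independent and uniform in $C$. Our upper bound uses only two features of the quantizer.
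\begin{enumerate}[leftmargin=*]
\item \textbf{Few Directions.} All bin centers lie on $N_\Theta$ geodesic rays from the origin. Among three points of a ray, the middle one is not extreme. Hence
\begin{equation}\label{eq:rays}
V\le2N_\Theta=O(1/\epsilon).
\end{equation}
\item \textbf{Small Displacements.} By (\ref{eq:metric}), rounding either coordinate moves a point by at most $\epsilon/4$. Hence (K2) gives
\begin{equation}\label{eq:move}
\|\kappa(\hat\bx)-\kappa(\bx)\|\le\delta:=\frac{\epsilon}{2s\rho}.
\end{equation}
\end{enumerate}

\section{Main Results}
\subsection{Convex Hull Complexity}
The following statement contains Theorem 5.2 of \citet{prakash}. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For all $N\ge2$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:main}
E[V]=O\big(\min\{1/\epsilon,\ N\epsilon+N^{1/3}\}\big).
\end{equation}
In particular, if $\epsilon=\Theta(N^{-c})$ for a constant $c>0$, then
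\[
E[V]=\begin{cases}
O(N^{c}),&c<\frac12,\\
O(N^{1-c}),&\frac12\le c\le\frac23,\\
O(N^{1/3}),&c>\frac23,
\end{cases}
\]
where the constants also depend on those in the hypothesis on $\epsilon$. The first case needs only $\epsilon=\Omega(N^{-c})$, and the other two need only $\epsilon=O(N^{-c})$.
\end{theorem}

The bound cannot be improved, as we show in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For all $N\ge2$ and $0<\epsilon\le1$, we have $E[V]=\Omega\big(\min\{1/\epsilon,\ N\epsilon+N^{1/3}\}\big)$.
\end{theorem}

\begin{remark}
\citet{prakash} write the hypothesis as $\epsilon=O(N^{-c})$ in all three cases. For $c<\frac12$, their proof uses $N_\Theta=O(N^c)$, that is, $\epsilon=\Omega(N^{-c})$. This reading is forced: $\epsilon=N^{-1/2}$ is $O(N^{-c})$ for every $c<\frac12$, yet it gives $E[V]=\Omega(N^{1/2})$ by Theorem~\ref{thm:lower}.
\end{remark}

\begin{remark}
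In the FL protocol, a client holding $\mathcal D=\{\bx_1,\ldots,\bx_N\}$ quantizes only $CH(\mathcal D)$ and sends the extreme points of the result. Their number is at most $\min\{2N_\Theta,|CH(\mathcal D)|\}$. By Lemma~\ref{lem:four} with $\delta=0$, its mean is $O(\min\{1/\epsilon,N^{1/3}\})$.
\end{remark}

\subsection{Computing the Convex Hull}
Let $\log_{\bp}\bq$ be the initial velocity of the geodesic that runs from $\bp$ to $\bq$ in unit time. The Poincar\'e Graham scan of \citet{prakash} picks a point $\bb\in\mathcal D$ farthest from the origin, and lets $\bm\tau$ be the outward radial direction at $\bb$ turned counterclockwise by $\pi/2$. It sorts the other points $\bv$ by the angle from $\bm\tau$ to $\log_{\bb}\bv$, retaining for each angle only the point farthest from $\bb$.

Starting from the stack $[\bb]$, it then treats each $\bv$ in order. While the top two entries $\bp,\bq$, with $\bq$ on top, exist and satisfy $\det(\log_{\bp}\bq,\log_{\bp}\bv)\le0$, it pops $\bq$. It then pushes $\bv$. Appendix~\ref{app:scan} reproves the following guarantee.

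\begin{theorem}[{\citealp[Theorem 5.1]{prakash}}]\label{thm:scan}
For any set $\mathcal D$ of $N\ge2$ points in $\mathbb B_k^2$, the scan takes $O(N\log N)$ time and its final stack is $CH(\mathcal D)$.
\end{theorem}

\section{Conclusion}
Each term in (\ref{eq:main}) has a direct meaning. The term $1/\epsilon$ counts the rays of the grid, $N\epsilon$ counts the points within rounding distance of the boundary, and $N^{1/3}$ counts the points with an empty rectangle. The upper bound applies unchanged to any density on $C$ bounded above and away from zero. As in the original theorem, $k$ and $R$ are fixed, and we have not sought the best dependence on them.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We begin with a Euclidean lemma. The displacements in it may depend on the entire sample.

\begin{lemma}\label{lem:four}
Let $\by_1,\ldots,\by_N$, $N\ge2$, be independent points of the unit disc whose densities lie between constants $a>0$ and $A$ on that disc. Let $\hat\by_1,\ldots,\hat\by_N$ be any random points with $\|\hat\by_j-\by_j\|\le\delta$ for all $j$. Then
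\[
E\,|CH(\{\hat\by_1,\ldots,\hat\by_N\})|=O(N\delta+N^{1/3}),
\]
with a constant depending only on $a$ and $A$.
\end{lemma}

\begin{proof}
Fix $i$, condition on $\by_i$, and choose axes so that $\by_i=(1-t,0)$, where $t=1-\|\by_i\|$. Consider the four rectangles
\[
\by_i+\Big(\pm\big[\tfrac t4,\tfrac t2\big]\Big)\times\Big(\pm\big[\tfrac{\sqrt t}4,\tfrac{\sqrt t}2\big]\Big).
\]
Each has area $t^{3/2}/16$. Each lies in the unit disc, because $(1-t/2)^2+t/4\le1$.

Suppose that $t>8\delta$ and that every rectangle contains a sample point $\by_j$. Both coordinates of such a difference $\by_j-\by_i$ have absolute value at least $t/4>2\delta$, so the coordinates of $\hat\by_j-\hat\by_i$ have the same signs. Thus all four open quadrants at $\hat\by_i$ contain a displaced point. Every line through $\hat\by_i$ then has displaced points strictly on both sides, so $\hat\by_i$ is not extreme.

A given rectangle misses the other $N-1$ points with probability at most $(1-at^{3/2}/16)^{N-1}\le e^{-aNt^{3/2}/32}$. Therefore
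\[
\Pr(\hat\by_i\text{ is extreme}\mid\by_i)\le\mathbf 1\{t\le8\delta\}+4e^{-aNt^{3/2}/32}.
\]
The depth $t$ has density at most $2\pi A$. Integrating and summing over $i$ bounds the expected number of extreme points by
\[
2\pi AN\Big(8\delta+4\int_0^\infty e^{-aNt^{3/2}/32}\,dt\Big)=O(N\delta+N^{1/3}),
\]
where the last step is the substitution $t=N^{-2/3}u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (K3) and (\ref{eq:move}), the lemma applies to $\by_j=\kappa(\bx_j)$ and $\hat\by_j=\kappa(\hat\bx_j)$ with $\delta=O(\epsilon)$. By (K1), it gives $E[V]=O(N\epsilon+N^{1/3})$. Together with (\ref{eq:rays}), this proves (\ref{eq:main}).

For $c<\frac12$, use $1/\epsilon=O(N^c)$. For $c\ge\frac12$, use $N\epsilon=O(N^{1-c})$ and note that $1-c\ge\frac13$ exactly when $c\le\frac23$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
We work with the images under $\kappa$. The centers of the $N_\Theta$ outermost bins lie on a circle that encloses all other centers. So every occupied outermost bin contributes an extreme point. By (\ref{eq:metric}), these bins are the most likely of the $B=N_\Theta N_{R_H}$ bins, so each has probability at least $1/B$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$,
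\[
E[V]\ge N_\Theta\big(1-e^{-N/B}\big)\ge\tfrac12\min\{N_\Theta,\ N/N_{R_H}\}=\Omega(\min\{1/\epsilon,\ N\epsilon\}).
\]
This settles the case $\epsilon\ge\eta:=N^{-2/3}$, in which $N\epsilon\ge N^{1/3}$.

For $\epsilon<\eta$, it suffices to show $E[V]=\Omega(N^{1/3})$. Given a unit vector $\bu$, the cap $\{\by:\|\by\|\le1,\ \langle\by,\bu\rangle\ge1-\eta\}$ contains a triangle of height $\eta$ and base $2\sqrt\eta$, whose area is $1/N$. The cap therefore contains a sample point with probability at least $1-e^{-a}$, where $a$ is the lower bound in (K3). In that event, an extreme point $\bm z$ of the quantized hull that maximizes $\langle\cdot,\bu\rangle$ satisfies
\[
\|\bm z-\bu\|^2\le2-2\langle\bm z,\bu\rangle\le2(\eta+\delta)=:\ell^2 .
\]
Since $\ell=O(N^{-1/3})$, we can choose $\Omega(N^{1/3})$ unit vectors at mutual distances greater than $2\ell$. Their occupied caps yield distinct extreme points, and linearity of expectation finishes the proof.
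\end{proof}

\section{Proof of Theorem \ref{thm:scan}}\label{app:scan}
\begin{proof}
By (K1), the derivative $D\kappa(\bp)$ sends $\log_{\bp}\bq$ to a positive multiple of $\kappa(\bq)-\kappa(\bp)$. It has positive determinant, and $D\kappa(\bb)$ preserves the direction $\bm\tau$. Since $\kappa(\bb)$ has maximal norm, all vectors $\kappa(\bv)-\kappa(\bb)$ with $\bv\in\mathcal D\setminus\{\bb\}$ point strictly to the left of $\bm\tau$. Hence the sorting, the ties and the stack tests are unchanged if $\log_{\bp}\bq$ is replaced by $\kappa(\bq)-\kappa(\bp)$. The algorithm is thus the Euclidean scan of \citet{graham} on $\kappa(\mathcal D)$, whose usual analysis we recall.

Identify points with their images and translate $\bb$ to $\bm 0$. A point dropped during sorting lies on a segment from $\bb$ to a retained point. When $\bq$ is popped, the sorted order forces $\bp\ne\bb$, $\det(\bp,\bv)>0$, and $\bq=\alpha\bp+\beta\bv$ with $\alpha,\beta>0$. The test reads
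\[
\det(\bq-\bp,\bv-\bp)=(\alpha+\beta-1)\det(\bp,\bv)\le0,
\]
so $\bq$ lies in the triangle $\bb\bp\bv$. No deletion therefore changes the hull of the remaining points.

If the final stack has two points, they are the endpoints of the hull. Otherwise it bounds a fan of triangles at $\bb$ of total angle less than $\pi$, which is a simple polygon. The angle at the last vertex is an angle of a triangle, and the angles at the intermediate vertices are less than $\pi$ by the stack tests. So the polygon is convex and all its vertices are extreme. Finally, sorting takes $O(N\log N)$ time, and each point is pushed and popped at most once.
\end{proof}

\end{document}
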